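# Event Triggering Can Make Dual Gradient Tracking Exponentially Faster on Unbalanced Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered dual gradient tracking (ET-DGT) has been analyzed as a perturbation of its periodic counterpart. We show that withheld broadcasts can also accelerate it, and we determine by how much. The governing quantity is the inner product $\theta$ of the Perron vectors of the two weight matrices, which can be factorially small in the number $n$ of agents even with uniform weights and fast mixing. For every step size, the periodic method asymptotically needs $\Omega(1/(n^2\theta))$ iterations per digit on some quadratic instance.

We consider strongly convex costs and one designated agent that has a smooth cost, no local constraint, and pull Perron weight between $1/N$ and $1/3$. Here $N$ also bounds $n$, the mixing times and that agent's condition number. When $\theta$ is below a fixed power of $1/N$, we construct non-monotone thresholds under a geometric envelope for which ET-DGT reaches relative accuracy $\varepsilon$ in $N^{O(1)}\log(1/\theta)\log(1/\varepsilon)$ iterations, with unchanged updates and weights. A locally adaptive rule does the same from an estimate of $\log(1/\theta)$. On a three-agent network, every triggering rule needs $\Omega(\log(1/\theta)\log(1/\varepsilon))$ iterations in the worst case, and a common non-increasing threshold needs $\Omega(1/\theta)$.

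**Index Terms:** Directed graphs, Distributed resource allocation, Event-triggered scheme, Lower bounds

## I. Introduction

In distributed resource allocation (DRA), networked agents meet a total demand at least total cost, as generators do in economic dispatch. Dual gradient tracking solves this problem on a digraph with two messages per agent. A price is mixed by a row-stochastic matrix $R$, and a tracker of the supply–demand mismatch is mixed by a column-stochastic matrix $C$. Xu, Chen, Shi, and Shi [1] let agents withhold each message until it has changed by a threshold, with the aim of retaining the periodic convergence rate. We ask how far beyond that rate their algorithm can go.

### A. Related Work

The periodic method, distributed dual gradient tracking (DDGT) [2], applies the push-pull algorithm [3], [4] to the dual problem. With step size $\alpha$, its average price moves with effective step $\alpha\theta$, where $\theta=\pi_R^\top\pi_C$. We call $\theta$ the *overlap*. It is small when prices are set at one end of the network and the mismatch collects at the other.

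The linear-rate theorem of [1] requires a step size at most proportional to $\theta$. With the other constants fixed, its guarantee is therefore no better than order $\theta^{-2}$ iterations per digit. The refined push-pull bounds of Liang, Luo, and Yuan [5] are also polynomial in $1/\theta$. Their analysis bounds the part of the tracker not aligned with $\pi_C$ as an error term. In our construction, that part drives the convergence.

Analyses of event-triggered optimization treat triggering errors as disturbances [1], [6]–[8]. ProxSkip [9] reduces the order of the communication count by skipping rounds, but keeps the iteration count of gradient descent. We know of no earlier result in which triggering improves the order of the iteration count of push-pull.

Imbalance can also be handled by changing the algorithm. Liang, Huang, Xin, and Yuan [10] showed that Perron vectors can be exponentially skewed despite fast mixing. For non-convex optimization with column-stochastic mixing, they proved a lower bound logarithmic in the skewness, and nearly attained it using push-sum normalization and repeated gossip. We do not claim to outperform such methods. Our question is what triggering achieves when the updates and weights are fixed.

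We draw on two older ideas. Time variation and sampling can move modes that time-invariant decentralized feedback cannot [11], [12]. One of our lower bounds uses Nesterov's chain quadratic [13], divided among agents as by Arjevani and Shamir [14].

### B. Contributions

1. **Logarithmic dependence on the overlap.** On every network covered by Assumptions 1 and 2 with sufficiently small overlap, suitably timed silences of one agent reduce the dependence on $\theta$ to $\log(1/\theta)$ (Theorem 1). We give predetermined thresholds and a locally adaptive rule. Rules of the latter kind are listed as an open problem in [1].

2. **Lower bounds.** Periodic communication pays order $1/(n^2\theta)$ per digit on every network (Theorem 2). On a three-agent network, no triggering rule improves the dependence on $\theta$ and $\varepsilon$ in Theorem 1 (Theorem 3). On the same network, a common non-increasing threshold, as used in the experiments of [1], pays order $1/\theta$ (Theorem 4).

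3. **A separation under standard weights.** On an explicit strongly connected digraph with uniform weights, DDGT needs $n^{\Omega(n)}$ iterations per digit in the worst case, while ET-DGT needs $n^{O(1)}$ (Corollary 1).

### C. Organization of the Paper

Section II states the problem, and Section III constructs the triggering mechanism. Section IV proves its rate. Section V gives the lower bounds and the example, and Section VI concludes.

*Notations:* Local variables are row vectors in $\mathbb R^m$, stacked into $n\times m$ arrays. For such an array, $\|\cdot\|_\infty$ is the maximum and $\|\cdot\|_1$ the sum of the Euclidean row norms, and $\|\cdot\|_F$ is the Frobenius norm. For $n\times n$ matrices, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are the induced norms. The all-one column is $\mathbf 1$.

## II. Problem Statement

### A. Distributed Resource Allocation Problem

The agents solve

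$$\min\ \sum_{i=1}^nF_i(w_i)\quad\text{s.t.}\quad\sum_{i=1}^nw_i=\sum_{i=1}^nd_i,\quad w_i\in\mathcal W_i. \tag{1}$$

One integer $N\ge\max\{n,3\}$ will bound the problem constants other than the overlap.

**Assumption 1 (Costs).** Each $\mathcal W_i\subseteq\mathbb R^m$ is nonempty, closed and convex, and each $F_i:\mathbb R^m\to\mathbb R$ is $1$-strongly convex. For a designated agent $r$, $\mathcal W_r=\mathbb R^m$ and $\nabla F_r$ is $N$-Lipschitz.

The modulus $1$ is a choice of units. The linear primal rate in [1] requires every agent to be smooth and unconstrained. Here the agents other than $r$ may be nonsmooth, constrained, or pure loads.

### B. Dual Problem of DRA

Let

$$f_i(x)=\langle x,d_i\rangle-\min_{w\in\mathcal W_i}\{F_i(w)+\langle x,w\rangle\},\qquad f=\sum_i f_i.$$

By conjugate duality, each $f_i$ is convex and $1$-smooth, and $f_r$ and $f$ are $1/N$-strongly convex. Let $x^*$ minimize $f$, with value $f^*$. The solution $W^*$ of (1) has rows $d_i-\nabla f_i(x^*)$. We use the standard inequalities [13]

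$$\tfrac2N(f(x)-f^*)\le\|\nabla f(x)\|^2\le2n(f(x)-f^*), \tag{2}$$

$$\sum_i\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2(f(x)-f^*). \tag{3}$$

### C. Event-triggered Dual Gradient Tracking

We use the matrix form and initialization that are analyzed in [1]:

$$\begin{aligned}X_{k+1}&=X_k+(R-I)\hat X_k-\alpha Y_k,\\ Y_{k+1}&=Y_k+(C-I)\hat Y_k+G_{k+1}-G_k.\end{aligned} \tag{4}$$

Here $G_k$ has rows $\nabla f_i(x_{i,k})$, $X_0=0$ and $Y_0=G_0$. The allocation $W_k$ has rows $d_i-\nabla f_i(x_{i,k})$. Summing the tracker update shows that $g_k:=\mathbf 1^\top Y_k=\mathbf 1^\top G_k$ is the supply–demand mismatch.

Hats denote the last broadcast values, and everything is broadcast at $k=0$. Afterwards, agent $i$ broadcasts its price if and only if $\|x_{i,k}-\hat x_{i,k-1}\|\ge e^x_{i,k}$. The tracker has its own threshold $e^y_{i,k}$. Zero thresholds give DDGT.

In [1], the largest threshold $e_k$ is required to be non-increasing and summable. The proofs there use $e_k$ only as an upper bound on the triggering errors, and we use it in this sense, as an *envelope*. Our thresholds fall to zero and rise again beneath it.

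**Assumption 2 (Network).** $R$ is row-stochastic and $C$ is column-stochastic. Their Perron probability vectors $p=\pi_R$ and $q=\pi_C$ satisfy $\theta=p^\top q>0$ and $1/N\le p_r\le1/3$. For all $t\ge0$,

$$\|R^t-\mathbf 1p^\top\|_\infty\le N\exp(-t/N),\qquad\|C^t-q\mathbf 1^\top\|_1\le N\exp(-t/N).$$

The condition on $p_r$ is mild for uniform weights. Suppose that $R$ is irreducible, $n\ge3$, and its positive entries are at least $1/n$. Following two transitions out of a growing set that starts at the heaviest agent gives three agents with $p_i\ge n^{-3}$. One of them has $p_i\le1/3$.

## III. Event-triggered Algorithm Development

### A. Event-triggered Mechanisms

Under any triggering rule, the average price $\bar x_k=p^\top X_k$ obeys

$$\bar x_{k+1}=\bar x_k-\alpha\theta g_k-\alpha p^\top(Y_k-qg_k).$$

The last term has no factor $\theta$, but periodic mixing suppresses it. Agent $r$ turns it into a descent step by two kinds of silence.

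*Holding the price.* In a settled network, every price drifts by about $-\alpha\theta g_k$ per iteration, so agent $r$ sees a faint copy of the mismatch. If it withholds its price, the others converge to its stale value. Since $\bar x_k$ barely moves, its own price overshoots to the other side of the average. Each such hold multiplies its triggering error by about $-(1-p_r)/p_r\le-2$. After $O(\log(1/\theta))$ holds, the signal has a useful size.

*Holding the tracker.* The next price broadcast changes the allocation of agent $r$, and hence its tracker. The agent broadcasts this tracker value and then withholds it. The update keeps exporting the stale value, so the agent's own tracker grows linearly in time and $\bar x_k$ moves quadratically.

### B. The Triggering Schedule

Let $c_0$ be a sufficiently large absolute integer, and let $\ell$ be an integer. The parameters are

$$T=N^{c_0},\qquad\ln\frac1\theta\le\ell\le\frac1{T\sqrt\theta},\qquad U=T\ell,\qquad\alpha=U^{-2}. \tag{5}$$

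If $\theta\le T^{-4}$, then $\ell=\lceil\ln(1/\theta)\rceil$ is admissible. Choose $M_0>0$ with $M_0\ge N\|Y_0\|_1$, and put $M_\nu=(1-T^{-2})^{\nu/2}M_0$.

**Algorithm 1.** Run (4). Agents other than $r$ always broadcast, and so does agent $r$ during the first $U$ iterations. Time is then divided into cycles $\nu=0,1,\dots$ of length $9U$. In local time $t$, agent $r$ proceeds as follows.

1. *Amplify.* Until $t_1=JT$, broadcast the tracker at every step, and the price only at multiples of $T$. Write $\delta_j=x_{r,jT}-x_{r,(j-1)T}$.
2. *Hold.* From $t_1$ on, broadcast the price at every step. Broadcast the tracker at $t_2=t_1+1$, and next at $t_3=t_2+U$.
3. *Settle.* From $t_3$ to the end of the cycle, broadcast both variables at every step.

The number $J$ is the least positive even integer that satisfies one of the following rules, chosen in advance.

- *Fixed rule:* $|\lambda|^JT^2\alpha\theta\ge1$, where $\lambda$ is given by Lemma 1.
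- *Adaptive rule:* $\max_{j\le J}\|\delta_j\|\ge M_\nu/T$, or $J=6\ell$.

The fixed rule depends on the weights. The adaptive rule uses only $N$, $\ell$, $M_0$ and the agent's own triggering errors.

## IV. Convergence Analysis

### A. Supporting Lemmas

Assumptions 1 and 2 and the parameters (5) are in force in this section and in Appendices A–D. They imply $\theta\le\alpha\le T^{-2}$, $\ell\ge6$ and $q_r\le N\theta$.

We write $A\lesssim B$, or $A=O_N(B)$, if $\|A\|\le N^cB$ for an absolute constant $c$ independent of $c_0$. The choice of norm does not matter in such estimates. Finitely many constants $c$ occur, and $c_0$ is fixed after all of them. This lets us absorb terms $O_N(B/T)$.

Let $\mathbf e$ be the $r$-th unit column, and put

$$\Pi=I-\mathbf e\mathbf e^\top,\quad u=(p-\mathbf e)/p_r,\quad\rho=(1-p_r)/p_r,\quad a=1-R_{rr}.$$

**Lemma 1 (One price hold).** Let $P_{t+1}=P_t+(R-I)\hat P_t+D_t$, where all rows are broadcast at $t=0$ and all but row $r$ afterwards. Then

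$$P_t=A_tP_0+\sum_{\tau<t}B_{t-1-\tau}D_\tau,$$

where

$$A_t=\mathbf 1\mathbf e^\top+\mathbf eu^\top+O_N(\exp(-t/N^4)),\qquad B_t=\mathbf ep^\top/p_r+O_N(\exp(-t/N^4)).$$

The matrix $A_T$ has a real eigenvalue $\lambda$ with $|\lambda+\rho|\le1/2$, so $3/2\le-\lambda\le N$. It has a corresponding left eigenvector $v=u+O_N(T^{-2})$ with $v_r=\lambda$. Moreover, $\|A_T^j\|\lesssim|\lambda|^j$ for all $j\ge0$, and $a\gtrsim1$.

*Proof:* See APPENDIX A.

Let $\omega=\sum_{t\ge0}(R^t-\mathbf 1p^\top)q$. Then $(I-R)\omega=q-\theta\mathbf 1$, $p^\top\omega=0$ and $\|\omega\|\lesssim1$. The distance from a settled state is measured by

$$\tilde X=X-\mathbf 1\bar x+\alpha\omega g,\qquad\tilde Y=Y-qg,\qquad\varrho=\|\tilde X\|_\infty+\alpha\|\tilde Y\|_1.$$

**Lemma 2 (Settling).** Suppose that everything is broadcast at times $0,\dots,S-1$, where $U\le S\le9U$, and that $\varrho_0+\|g_0\|\lesssim M$. Then

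$$\sum_{t<S}\|X_{t+1}-X_t\|\lesssim\varrho_0+\alpha M,\qquad\varrho_S\le\frac{\alpha\theta M}{2T}.$$

*Proof:* See APPENDIX B.

Now consider one cycle, and mark its initial values by $\circ$. Put $M=M_\nu$, $\eta=M/T$ and $\mu=\alpha\theta M$. The induction hypothesis is

$$f(\bar x^\circ)-f^*\le M^2,\qquad\varrho^\circ\le\mu/T. \tag{6}$$

Smoothness gives $\|g^\circ-\nabla f(\bar x^\circ)\|\lesssim\varrho^\circ+\alpha\|g^\circ\|$. Together with (2) and (5), this yields

$$\|g^\circ\|\lesssim M,\qquad g^\circ=\nabla f(\bar x^\circ)+O_N(\alpha M),\qquad UT\mu\le\eta/T. \tag{7}$$

Define $P_t=X_t-\mathbf 1\bar x^\circ+\alpha\omega g^\circ$ and $Q_t=Y_t-qg^\circ$, and shift the broadcast values in the same way. With $b=-\alpha\theta g^\circ$ and $D_t=\mathbf 1b-\alpha Q_t$, the updates become

$$\begin{aligned}P_{t+1}&=P_t+(R-I)\hat P_t+D_t,\\ Q_{t+1}&=Q_t+(C-I)\hat Q_t+G_{t+1}-G_t.\end{aligned} \tag{8}$$

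Initially, $p^\top P_0=0$, $\|P_0\|_\infty\le\mu/T$ and $\|Q_0\|_1\le\theta\eta$. Also $\|b\|\lesssim\mu$.

**Lemma 3 (Amplification).** Under (6), either rule gives $J\le6\ell$. With $\delta=\delta_J$, the following hold.

1. $\|P_t\|+\|Q_t\|\lesssim\eta$ for $t\le t_1$.
2. $P_{t_1}=\mathbf 1x'+\mathbf e\delta+O_N(\eta/T)$ and $Q_{t_1}=qg'+O_N(\eta/T)$, for some rows $x',g'=O_N(\eta)$.
3. If $\|g^\circ\|\ge M/N$, then $\delta=\gamma g^\circ+O_N(\eta/T)$ for a positive scalar $\gamma$ with $1/T\lesssim\gamma\lesssim1/T$.

*Proof:* See APPENDIX C.

**Lemma 4 (Tracker hold).** Under (6), put $\phi=\nabla f_r(x_{r,t_1}-a\delta)-\nabla f_r(x_{r,t_1})$. There is a positive scalar $\Gamma$ with $1\lesssim\Gamma\le1$ such that

$$\bar x_{t_3}=\bar x^\circ+\Gamma\phi+O_N(\eta/T),\qquad\varrho_{t_3}\lesssim\eta/T,\qquad\|g_{t_3}\|\lesssim M.$$

For $t\le t_3$, we have $\|P_t\|\lesssim\eta$ and $\|Q_t\|\lesssim U\eta$.

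*Proof:* See APPENDIX D.

### B. Convergence of ET-DGT

**Theorem 1 (Logarithmic dependence on the overlap).** There is an absolute constant $c_0$ with the following property. Let Assumptions 1 and 2 hold, choose the parameters as in Section III-B, and put $s=\exp(-1/(18T^3\ell))$. With either rule, Algorithm 1 satisfies

$$\|W_k-W^*\|_F\le3M_0s^k\qquad\text{for all }k\ge0.$$

Its triggering errors lie below the envelope $e_k=2UM_0s^k$. With the fixed rule, it is exactly ET-DGT with predetermined thresholds that take the values $0$ and $e_k$.

In particular, if $\theta\le N^{-4c_0}$ and $\ell=\lceil\ln(1/\theta)\rceil$, then error $\varepsilon M_0$ is reached within $N^{O(1)}\log(1/\theta)\log(3/\varepsilon)$ iterations.

*Proof:* **Step 1: Initialization.** At $k=0$ we have $\varrho_0\lesssim\alpha M_0$ and $\|g_0\|\le M_0/N$. By (2), $f(0)-f^*\le M_0^2/2$. Lemma 2 shows that the prices move by $O_N(\alpha M_0)$ in the first $U$ iterations, and that (6) holds when cycle $0$ begins.

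**Step 2: One cycle.** Assume (6). Since $t_3\le8U$, Lemmas 2 and 4 show that the cycle ends with $\varrho\le\alpha\theta M_{\nu+1}/T$ and with average price

$$\bar x^+=\bar x^\circ+\Gamma\phi+O_N(\eta/T).$$

We have $\|\phi\|\le\|\delta\|\lesssim\eta$ and $M\eta/T=\eta^2$. Smoothness therefore gives

$$f(\bar x^+)\le f(\bar x^\circ)+\Gamma\langle\nabla f(\bar x^\circ),\phi\rangle+O_N(\eta^2). \tag{9}$$

If $f(\bar x^\circ)-f^*\le M^2/2$, then (9) gives $f(\bar x^+)-f^*\le M^2/2+O_N(M\eta)\le M^2-\eta^2$.

Otherwise, (2) and (7) give $\|g^\circ\|\ge M/N$. By Lemma 3,

$$\nabla f(\bar x^\circ)=\delta/\gamma+O_N(\eta),\qquad\|\delta\|\gtrsim\eta.$$

Strong convexity of $f_r$ gives $\langle\delta,\phi\rangle\le-a\|\delta\|^2/N$. Hence the middle term of (9) is at most $-T\eta^2/K+O_N(\eta^2)$ for some positive $K\lesssim1$. It follows that $f(\bar x^+)\le f(\bar x^\circ)-\eta^2$.

In both cases $f(\bar x^+)-f^*\le M^2-\eta^2=M_{\nu+1}^2$. Thus (6) holds for every cycle.

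**Step 3: Allocations and thresholds.** Throughout cycle $\nu$, Lemmas 2 and 4 give $\|X_k-\mathbf 1\bar x^\circ\|\lesssim\eta$. By (3) and (6),

$$\|W_k-W^*\|_F\le\sqrt2M_\nu+O_N(\eta)\le2M_\nu.$$

Step 1 gives the bound $2M_0$ for $k<U$ in the same way. In cycle $\nu$ we have $k<U+9U(\nu+1)$, so $M_\nu\le\frac32M_0s^k$. This proves the rate.

By Lemma 4, every withheld variable is within $O_N(U\eta)<UM_\nu\le e_k$ of its last broadcast. Under the fixed rule, set each threshold to $0$ at its scheduled broadcasts and to $e_k$ otherwise. By induction on $k$, the triggering law reproduces the schedule. ∎

Algorithm 1 never sends more messages per iteration than DDGT. Its gain in iterations is therefore also a gain in communication.

## V. Lower Bounds and an Example

### A. Periodic Communication

**Theorem 2 (Every network, every step size).** Let Assumption 2 hold and let $\alpha>0$. There are $h\in\{1/2,3/4,1\}$ and scalar demands such that, with $F_i(w)=w^2/(2h)$ and $\mathcal W_i=\mathbb R$, DDGT satisfies

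$$\limsup_{k\to\infty}\|W_k-W^*\|_F^{1/k}\ge1-136n^2\theta.$$

*Proof:* See APPENDIX E.

### B. A Three-Agent Network

For $0<\theta\le1/16$, consider

$$R=\mathbf 1p^\top,\quad C=q\mathbf 1^\top,\quad p=(\tfrac13,\tfrac23,0)^\top,\quad q=(\theta,\theta,1-2\theta)^\top. \tag{10}$$

Its overlap is $\theta$, and Assumption 2 holds with $N=30$ and $r=1$. Call an instance *normalized* if it satisfies Assumption 1 with these values and $\|Y_0\|_1\le1$.

**Theorem 3 (Arbitrary triggering).** For every $\alpha>0$ and integer $l\ge1$, there is a normalized quadratic instance on (10), with $m\le2l$, such that under every choice of broadcast times

$$\|W_k-W^*\|_F\ge4^{-l}/40\qquad\text{for all }k\le\tfrac l8\ln(1/\theta)-1.$$

*Proof:* See APPENDIX F.

The broadcast times may depend on the entire instance. For small $\theta$ and $\varepsilon$ and unrestricted $m$, Theorems 1 and 3 therefore show that the optimal worst-case iteration count of ET-DGT on (10) is

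$$\Theta\big(\log(1/\theta)\log(1/\varepsilon)\big).$$

**Theorem 4 (A common non-increasing threshold).** For every $\alpha>0$, there is a normalized scalar instance on (10) with the following property. If $e^x_{i,k}=e^y_{i,k}=e_k$ for all $i$ and $k$, and $e_k$ is non-increasing, then

$$\|W_k-W^*\|_F\ge1/3\qquad\text{for all }k\le1/(12\theta).$$

*Proof:* See APPENDIX G.

### C. A Digraph with Uniform Weights

Let agent $j$ send to every agent $i\ge j-1$, including itself. This digraph is strongly connected. Let $R$ be uniform on in-neighbors and $C$ uniform on out-neighbors.

**Corollary 1.** On this digraph, for all sufficiently large $n$, the following hold.

1. For every step size, DDGT has asymptotic convergence factor at least $1-136n^22^{n-1}/(n-1)!$ on some instance with $1$-strongly convex, $2$-smooth costs and no local constraints.
2. On all such instances, Algorithm 1 with $r=3$ satisfies $\|W_k-W^*\|_F\le3M_0\exp(-k/n^c)$, for an absolute constant $c$.

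*Proof:* Row $i$ of $R$ is uniform on $\{1,\dots,\min(i+1,n)\}$. For $2\le j\le n$,

$$\sum_{i=j-1}^{n-1}\frac1{(i-1)!\,(i+1)}+\frac1{n!}=\frac1{(j-1)!},$$

because the $i$-th summand is $1/i!-1/(i+1)!$. Columns $1$ and $2$ of $R$ agree. Hence $p_j=\zeta/(j-1)!$, where $\zeta^{-1}=\sum_{j=0}^{n-1}1/j!\in[5/2,3)$.

Since $C_{ij}=R_{n+1-j,n+1-i}$, we have $q_j=\zeta/(n-j)!$. Thus

$$\theta=\zeta^2\,\frac{2^{n-1}}{(n-1)!}.$$

Every row of $R$ puts weight at least $1/n$ on agent $1$. Consequently $\|R^t-\mathbf 1p^\top\|_\infty\le2(1-1/n)^t$, and the same bound holds for $C$. Also $1/6<p_3\le1/5$. For large $n$, we may take $N=n$ and $\ell=n^2$ in (5). Apply Theorems 1 and 2. ∎

## VI. Conclusion

Under Assumptions 1 and 2, the timing of broadcasts reduces the cost of a small overlap in ET-DGT from $1/\theta$ to $\log(1/\theta)$. For fixed $N$, this is optimal in the worst case.

The construction identifies a limit of the algorithm and is not a practical tuning. It assumes exact arithmetic and a designated agent, and its polynomial dependence on $N$ is not optimized. It remains open whether the same rate is possible without a designated agent, or with individually non-increasing thresholds that differ between agents.

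## APPENDIX

### A. Proof of Lemma 1

Let $R_*=\Pi R+\mathbf e\mathbf e^\top$, the chain in which $r$ is absorbing. The held array $\check P_t=\Pi P_t+\mathbf e\mathbf e^\top P_0$ obeys $\check P_{t+1}=R_*\check P_t+\Pi D_t$. It differs from $P_t$ only in row $r$. That row is determined by $p^\top P_t=p^\top P_0+\sum_{\tau<t}p^\top D_\tau$. Therefore

$$A_t=R_*^t+\frac{\mathbf ep^\top(I-R_*^t)}{p_r},\qquad B_t=R_*^t\Pi+\frac{\mathbf ep^\top(I-R_*^t\Pi)}{p_r}.$$

In particular, $A_t\mathbf 1=\mathbf 1$ and $p^\top A_t=p^\top$.

For $t_0=\lceil N\ln(2N^2)\rceil$, Assumption 2 gives $1/(2N)\le(R^{t_0})_{ir}\le1/2$ for all $i$. Each block of $t_0$ steps thus causes absorption with probability at least $1/(2N)$. Since $2Nt_0\le N^4$, we obtain $R_*^t=\mathbf 1\mathbf e^\top+O_N(\exp(-t/N^4))$. This proves both expansions. Also $1-at_0\le(1-a)^{t_0}\le1/2$, so $a\gtrsim1$.

Write $A_T=\mathbf 1\mathbf e^\top+\mathbf eu^\top+E$, where $E=O_N(T^{-2})$ and $E\mathbf 1=0$. For $|\lambda+\rho|\le1/2$, define

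$$v^\top=u^\top(I-E/\lambda)^{-1}.$$

Then $v^\top\mathbf 1=0$ and $v=u+O_N(T^{-2})$. As $u_r=-\rho$, the continuous map $\lambda\mapsto v_r$ sends this interval into itself and has a fixed point. At that point, $v^\top A_T=\lambda u^\top+v^\top E=\lambda v^\top$.

Finally, $A_T=\mathbf 1p^\top+(\mathbf e-p_r\mathbf 1)v^\top+E'$ with $\|E'\|_\infty\le1/2$. Hence

$$A_T^{j+1}=\mathbf 1p^\top+\lambda^j(\mathbf e-p_r\mathbf 1)v^\top+E'A_T^j.$$

Iterating this identity gives $\|A_T^j\|\lesssim|\lambda|^j$. ∎

### B. Proof of Lemma 2

With full communication, direct substitution gives

$$\begin{aligned}X_{t+1}-X_t&=(R-I)\tilde X_t-\alpha\tilde Y_t-\alpha\theta\mathbf 1g_t,\\ \tilde X_{t+1}&=R\tilde X_t-(I-\mathbf 1p^\top)\alpha\tilde Y_t+\alpha\omega\mathbf 1^\top(G_{t+1}-G_t),\\ \tilde Y_{t+1}&=C\tilde Y_t+(I-q\mathbf 1^\top)(G_{t+1}-G_t).\end{aligned}$$

Let $\bar g=\max_{t\le S}\|g_t\|$. The first line gives $\|X_{t+1}-X_t\|\lesssim\varrho_t+\alpha\theta\bar g$. Thus $Z_t=(\tilde X_t,\alpha\tilde Y_t)$, whose norm is $\varrho_t$, satisfies

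$$Z_{t+1}=\mathcal MZ_t+O_N(\alpha\varrho_t+\alpha^2\theta\bar g).$$

Here $\mathcal M$ is block triangular. On the invariant subspace $p^\top\tilde X=\mathbf 1^\top\tilde Y=0$, it satisfies $\|\mathcal M^t\|\lesssim(1+t)\exp(-t/N)$.

On this subspace, the norm $V(Z)=\sum_{t\ge0}\|\mathcal M^tZ\|$ satisfies $\|Z\|\le V(Z)\le K\|Z\|$ for some $K\lesssim1$. It also satisfies $V(\mathcal MZ)=V(Z)-\|Z\|$. Absorbing the term $O_N(\alpha\varrho_t)$, we get

$$V(Z_{t+1})\le\Big(1-\frac1{2K}\Big)V(Z_t)+O_N(\alpha^2\theta\bar g),$$

and therefore $\varrho_t\lesssim\exp(-t/(2K))\varrho_0+\alpha^2\theta\bar g$.

It follows that $\sum_{t<S}\|X_{t+1}-X_t\|\lesssim\varrho_0+U\alpha\theta\bar g\le\varrho_0+\alpha\bar g$. By smoothness, $\bar g\lesssim\|g_0\|+\varrho_0+\alpha\bar g$, so $\bar g\lesssim M$. This proves the first claim.

For the second, $\exp(-S/(2K))\le\exp(-3\ell)\le\theta^3\le\alpha^2\theta$. Hence $\varrho_S\lesssim\alpha^2\theta M\le\alpha\theta M/T^2$, which implies the stated bound. ∎

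### C. Proof of Lemma 3

Consider the trajectory in which the price holds continue up to $j=6\ell$. It agrees with the actual trajectory until the stopping rule applies. Put

$$\Lambda_j=\max_{t\le jT}\|P_t\|_\infty,\qquad\beta_j=|\lambda|^jT\mu.$$

Since all trackers are broadcast,

$$Q_t=C^tQ_0+q(g_t-g^\circ)+\sum_{\tau<t}(C^{t-1-\tau}-q\mathbf 1^\top)(G_{\tau+1}-G_\tau). \tag{11}$$

For $t\le jT$, this gives

$$\|Q_t\|\lesssim\theta\eta+\Lambda_j,\qquad D_t=\mathbf 1b+O_N(\mu/T+\alpha\Lambda_j). \tag{12}$$

**Step 1: Growth.** Variation of constants over the holds, using Lemma 1 and (12), gives

$$|\lambda|^{-j}\Lambda_j\lesssim T\mu+\alpha T\sum_{i=1}^j|\lambda|^{-i}\Lambda_i.$$

Take the maximum over $j\le6\ell$ and use $6\ell\alpha T\le1/T$ to absorb the sum. The result is $\Lambda_j\lesssim\beta_j$.

**Step 2: The amplified signal.** For $T/2\le t\le T$, Lemma 1 and (12) give

$$P_{(j-1)T+t}=(\mathbf 1\mathbf e^\top+\mathbf eu^\top)P_{(j-1)T}+t\,\mathbf eb/p_r+O_N(\mu+\Lambda_j/T).$$

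Row $r$ at $t=T$ reads

$$\delta_j=u^\top P_{(j-1)T}+Tb/p_r+O_N(\mu+\Lambda_j/T). \tag{13}$$

Consequently, for $T/2\le t\le T$,

$$P_{(j-1)T+t}=\mathbf 1\mathbf e^\top P_{(j-1)T}+\mathbf e\delta_j+O_N(T\mu+\Lambda_j/T). \tag{14}$$

Set $\sigma_j=v^\top P_{(j-1)T}+Tb/p_r$. Then $\sigma_1=Tb/p_r+O_N(\mu)$. Using $v^\top A_T=\lambda v^\top$, $v_r=\lambda$ and $\sum_{t<T}B_t\mathbf 1=T\mathbf e/p_r+O_N(1)$, we obtain

$$\sigma_{j+1}=\lambda\sigma_j+Tb/p_r+O_N(\mu+\alpha T\beta_j).$$

The accumulated error at stage $j$ is $O_N(|\lambda|^j\mu+j\alpha T\beta_j)=O_N(\beta_j/T)$. By (13), also $\delta_j=\sigma_j+O_N(\beta_j/T)$. Therefore

$$\delta_j=\frac{\lambda^j-1}{\lambda-1}\,\frac{Tb}{p_r}+O_N(\beta_j/T).$$

For even $j\ge2$, this says

$$\delta_j=\kappa_j\frac{\beta_j}Mg^\circ+O_N(\beta_j/T),\qquad\kappa_j=\frac{1-|\lambda|^{-j}}{(1+|\lambda|)p_r}\in[\tfrac13,2]. \tag{15}$$

The range of $\kappa_j$ follows from $(1+\rho)p_r=1$, $p_r\le1/3$ and $|\lambda+\rho|\le1/2$.

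**Step 3: Stopping.** We have $\beta_0\le\eta$ and $\beta_{6\ell}\ge(3/2)^{6\ell}\theta^2TM\ge TM$. The fixed rule selects the first positive even $J$ with $\beta_J\ge\eta$. Thus $J\le6\ell$ and $\eta\le\beta_J\le N^2\eta$, and so $\Lambda_J\lesssim\eta$.

Under the adaptive rule, $\|\delta_j\|<\eta$ for $1\le j\le J-2$. For these $j$, (14) bounds $(I-\mathbf 1p^\top)P_{jT}$ by $O_N(\eta+\Lambda_J/T)$. Moreover,

$$p^\top P_{jT}=\sum_{t<jT}p^\top D_t=O_N(U\mu+U\alpha\Lambda_J).$$

Hence $\|P_{jT}\|\lesssim\eta+\Lambda_J/T$ for $0\le j\le J-2$. Every $t\le JT$ lies at most two holds after one of these times. Lemma 1 and (12) now give $\Lambda_J\lesssim\eta+\Lambda_J/T$, so again $\Lambda_J\lesssim\eta$. With (12), this proves item 1 for both rules.

Suppose that $\|g^\circ\|\ge M/N$. Then (15) gives $\|\delta_j\|\ge\beta_j/(4N)$ for even $j$. In particular $\|\delta_{6\ell}\|\ge\eta$, so the adaptive rule stops with $\max_{j\le J}\|\delta_j\|\ge\eta$. It follows that

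$$\eta\le2\Lambda_J\lesssim\beta_J\lesssim\|\delta_J\|\le2\Lambda_J\lesssim\eta.$$

For both rules, (15) now proves item 3 with $\gamma=\kappa_J\beta_J/M$.

**Step 4: The terminal state.** Equation (14) with $j=J$ gives the first part of item 2. It also shows that $\|G_{\tau+1}-G_\tau\|\lesssim\eta/T$ for $t_1-T/2\le\tau<t_1$. In (11) at $t=t_1$, the earlier increments contribute only $O_N(\exp(-T/(2N))\eta)$. The second part follows with $g'=g_{t_1}-g^\circ$. ∎

### D. Proof of Lemma 4

**Step 1: The held value.** Everything is broadcast at $t_1$. By Lemma 3 and (8),

$$x_{r,t_2}-x_{r,t_1}=-a\delta+O_N(\eta/T).$$

Row $r$ of $CQ_{t_1}$ is $q_rg'+O_N(\eta/T)=O_N(\eta/T)$. Hence row $r$ of $Q_{t_2}$ is

$$z=\phi+O_N(\eta/T).$$

Also $\|P_{t_2}\|+\|Q_{t_2}\|\lesssim\eta$ and $p^\top P_{t_2}=O_N(U\mu+U\alpha\eta)=O_N(\eta/T)$.

**Step 2: The response.** Count time from $t_2$ in the rest of the proof. For $0\le t<U$, we have $\hat Q_t=\Pi Q_t+\mathbf ez$. Thus

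$$Q_{t+1}=C_*Q_t+(C-I)\mathbf ez+G_{t+1}-G_t,$$

where $C_*=C\Pi+\mathbf e\mathbf e^\top$ is column-stochastic. Define $\chi_0=0$ and $\chi_{t+1}=C_*\chi_t+(C-I)\mathbf e$. With $V=\sum_{t<U}\|P_{t+1}-P_t\|$, we have for $t\le U$

$$Q_t=\chi_tz+O_N(\eta+V),\qquad\|\chi_t\|_1\le2t,\qquad\mathbf 1^\top\chi_t=0.$$

The prices obey $P_{t+1}=RP_t+D_t$, and $\sum_t\|(R-I)R^t\|\lesssim1$. Therefore

$$V\lesssim\eta+\sum_{t<U}\|D_t\|\lesssim\eta+U\mu+\alpha U^2\eta+\alpha UV.$$

Since $\alpha U^2=1$ and $\alpha U\le1/T$, we get $V\lesssim\eta$. This proves the bounds on $P_t$ and $Q_t$. It also gives $\|D_t\|\lesssim\eta/T$ and $g_U-g^\circ=\mathbf 1^\top Q_U=O_N(\eta)$.

Mixing of $R$ now yields $(I-\mathbf 1p^\top)P_U=O_N(\eta/T)$. The identities

$$\tilde X_U=(I-\mathbf 1p^\top)P_U+\alpha\omega(g_U-g^\circ),\qquad\tilde Y_U=(I-q\mathbf 1^\top)Q_U$$

give $\varrho_U\lesssim\eta/T$. Summing $p^\top D_t$ gives

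$$\bar x_U-\bar x^\circ=\Gamma z+O_N(\eta/T),\qquad\Gamma=-\alpha\sum_{t<U}p^\top\chi_t,\qquad|\Gamma|\le1.$$

**Step 3: The gain.** The recursion for $\chi_t$ gives $\Pi\chi_t=\sum_{\tau=1}^t(\Pi C)^\tau\mathbf e$. Put $\psi_\tau=\mathbf 1^\top(\Pi C)^\tau\mathbf e$. This is the probability that the chain $C$, started at $r$, does not return within $\tau$ steps.

Decomposing by the last visit to $r$ gives $\sum_{i=0}^\tau(C^i)_{rr}\psi_{\tau-i}=1$. Summing over $\tau\le t\le U$, we obtain

$$t+1\le K\sum_{\tau=0}^t\psi_\tau,\qquad K:=\sum_{i=0}^U(C^i)_{rr}\le(U+1)N\theta+O_N(1)\lesssim1.$$

Entrywise comparison gives $p^\top\Pi\chi_t\le\sum_{\tau=1}^tp^\top C^\tau\mathbf e\le t\theta+O_N(1)\lesssim1$. Since $\mathbf 1^\top\chi_t=0$,

$$-p^\top\chi_t=p_r\sum_{\tau=1}^t\psi_\tau-p^\top\Pi\chi_t\ge\frac t{NK}-O_N(1).$$

Hence $\Gamma\ge1/(4NK)-O_N(1/U)\gtrsim1$. ∎

### E. Proof of Theorem 2

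Put $\xi=\alpha h$ and $\Phi(z)=(zI-C)(zI-R)+\xi(z-1)I$. Eliminating $Y_k$ from the periodic recursion gives, for large $|z|$,

$$\sum_{k\ge0}X_kz^{-k}=z\Phi(z)^{-1}X_1.$$

The vector $X_1=-\alpha(d_1,\dots,d_n)^\top$ is arbitrary. Every root $z_0\notin\{0,1\}$ of $\det\Phi$ is therefore a pole of this transform for some demands. Subtracting the constant $\mathbf 1x^*$ changes the poles only at $z=1$. Since $W_k-W^*=-h(X_k-\mathbf 1x^*)$, the convergence factor for those demands is at least $|z_0|$.

The $2n$ roots sum to $\operatorname{tr}(R+C)-n\xi\le2n-n\xi$. If $\alpha>4$, the choice $h=1$ therefore gives a root of modulus greater than $1$.

Let $\alpha\le4$, and let $c_*$ be the product of the nonzero eigenvalues of $I-R$ and of $I-C$. Then

$$\operatorname{adj}(I-R)\operatorname{adj}(I-C)=c_*\mathbf 1p^\top q\mathbf 1^\top$$

has trace $c_*n\theta$. For $\xi=0$, the expansion of $\det\Phi$ at $z=1$ starts with $c_*(z-1)^2$. Consequently,

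$$\det\Phi(z)=c_*(z-1)\big[n\theta\xi+\Psi(\xi)(z-1)+\cdots\big],$$

where $\Psi$ is a polynomial of degree at most $2$ with $\Psi(0)=1$. The identity

$$1=6\Psi(\alpha/2)-8\Psi(3\alpha/4)+3\Psi(\alpha)$$

shows that $|\Psi(\xi)|\ge1/17$ for one of the three values of $h$. The $2n-1$ roots other than $1$ satisfy $\sum_j(1-z_j)^{-1}=\Psi(\xi)/(n\theta\xi)$. One of them has

$$|1-z_j|\le17(2n-1)n\theta\xi\le136n^2\theta.$$

If that root is $0$, the claimed bound is trivial. Otherwise the first paragraph applies. ∎

### F. Proof of Theorem 3

**Step 1: Step sizes $\alpha>15$.** Take $F_i(w)=w^2/2$, $\mathcal W_i=\mathbb R$ and $d_i=1/3$. Then $G_k=X_k-\mathbf 1x^*=W^*-W_k$. Put $\zeta_k=\|G_k\|_\infty$, so $\zeta_0=1/3$. On (10), both $\|R-I\|_\infty$ and $\|C-I\|_\infty$ are at most $2$.

Suppose that $\zeta_{t+1}\ge2\zeta_t$ for all $t<k$. The price update gives $\alpha\|Y_t\|_\infty\le\zeta_{t+1}+3\zeta_t\le\frac52\zeta_{t+1}$ for $t<k$. The same final bound holds for $\hat Y_t$, whose rows are past rows of $Y$. Since $Y_k=G_k+\sum_{t<k}(C-I)\hat Y_t$,

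$$\zeta_{k+1}\ge\alpha\|Y_k\|_\infty-3\zeta_k\ge(\alpha-10-3)\zeta_k\ge2\zeta_k.$$

By induction, the error never falls below $1/3$, whatever the broadcast times.

**Step 2: The instance for $\alpha\le15$.** Let $m=2l$. Let $S_1$ exchange the coordinate pairs $(1,2),(3,4),\dots,(m-1,m)$. Let $S_2$ exchange $(2,3),\dots,(m-2,m-1)$, annihilate coordinate $1$, and halve coordinate $m$. Put

$$H_1=H_2=\tfrac14I-\tfrac15S_1,\qquad H_3=\tfrac12I-\tfrac25S_2.$$

Their eigenvalues lie in $[1/20,9/10]$. Take $F_i(w)=\frac12wH_i^{-1}w^\top$, $\mathcal W_i=\mathbb R^m$, $d_1=d_2=0$ and $d_3=(2/5,0,\dots,0)$. This instance is normalized. The equation $x^*(H_1+H_2+H_3)=-d_3$ has the solution $x^*_j=-2^{-j}$.

**Step 3: Propagation.** Give coordinate $j$ the level $L_{ij}=\lceil j/2\rceil$ at agents $i=1,2$, and the level $L_{3j}=\lfloor j/2\rfloor$ at agent $3$. Define

$$\|Z\|_*=\max_{i,j}\theta^{-L_{ij}}|Z_{ij}|.$$

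Each $H_i$ couples only coordinates of equal level and has absolute row sums at most $1$. Agent $3$ reaches the other agents only through entries $\theta$ of $C$, and $0\le L_{1j}-L_{3j}\le1$. Hence $\|RZ\|_*\le\|Z\|_*$ and $\|CZ\|_*\le3\|Z\|_*$.

Let $\zeta_k=\max_{t\le k}\max\{\|X_t\|_*,\alpha\|Y_t\|_*\}$. This also bounds the corresponding broadcast arrays, and $\zeta_0\le6$. By (4),

$$\|X_{k+1}-X_k\|_*\le3\zeta_k,\qquad\alpha\|Y_{k+1}\|_*\le(5+3\alpha)\zeta_k\le50\zeta_k.$$

Coordinate $m$ of $x_{1,k}$ therefore has magnitude at most $6\cdot50^k\theta^l$.

If $k+1\le\frac l8\ln(1/\theta)$, then $12\cdot50^k\le\theta^{-l/2}\le(4\theta)^{-l}$. That coordinate is then at most $4^{-l}/2$ in magnitude, whereas $|x^*_m|=4^{-l}$. Since $H_1\succeq I/20$, the allocation error of agent $1$ is at least $4^{-l}/40$. ∎

### G. Proof of Theorem 4

For $\alpha>15$, use Step 1 of Appendix F. For $\alpha\le15$, take $F_i(w)=15w^2$, $\mathcal W_1=\mathcal W_2=\mathbb R$, $\mathcal W_3=\{0\}$ and $d_i=q_i$. Then $Y_0=q$ and $g_0=1$. Put $\xi=\alpha/30\le1/2$.

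Agents $1$ and $2$ have identical states and broadcast times, so their price mixing terms vanish. Write $y_k$ for their common tracker. Until the first tracker broadcast after time $0$, we have $(C-I)\hat Y_k=0$. During that period, $y_k=(1-\xi)^k\theta$ and the tracker of agent $3$ is constant.

All tracker errors in this period are at most $\theta$. A first broadcast can thus occur only when $e_k\le\theta$. By monotonicity, all later errors are at most $\theta$ as well. The updates therefore give, for every $k$,

$$y_{k+1}=\theta g_k-\xi y_k+\epsilon_k,\qquad g_{k+1}=g_k-2\xi y_k,$$

where

$$\epsilon_k=-(1-2\theta)(\hat y_k-y_k)+\theta(\hat y_{3,k}-y_{3,k}),\qquad|\epsilon_k|\le\theta.$$

As long as $|g_k|\le2$, induction gives $|y_k|\le6\theta$ and $|g_{k+1}-g_k|\le6\theta$. Hence $g_k\ge1/2$ for $k\le1/(12\theta)$. Only two agents have variable allocations, so $\|W_k-W^*\|_F\ge g_k/\sqrt2>1/3$. ∎
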